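# A short proof of the path dominance rule for the electric vehicle routing problem with nonlinear charging functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The path-based model of Froger, Mendoza, Jabali and Laporte for electric vehicle routing with nonlinear charging functions relies on a dominance rule. The rule compares two recharging paths with common endpoints, at any initial state of charge from which both can be traveled. Its original proof examines twenty branches. We replace them by one observation: the four quantities in the rule are the extreme values of a single function on two intervals. The argument is self-contained, and it also gives a necessary and sufficient condition for dominance. For paths leaving the depot, we use the reference charge level of the original proof, and we show that the rule can fail with the level given in the printed statement. We also condense the proof that arc-based tracking yields a linear relaxation at least as tight as node-based tracking, under the modeling conventions implicit in that proof.

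# 1 Introduction

An electric vehicle (EV) may have to stop at several charging stations (CSs) between two customers. The length of each stop depends nonlinearly on the battery level, called the state of charge (SoC). Montoya et al. (2017) captured this dependence in the electric vehicle routing problem with nonlinear charging function (E-VRP-NL). Their model uses several copies of each CS, and the number of copies needed is not known in advance.

Copies can be avoided by enumerating sequences of CSs between customers, as in Andelmin (2014) and Andelmin and Bartolini (2017). This requires a rule for discarding useless sequences. For a known initial SoC, Zündorf (2014) and Baum et al. (2019) compared paths through SoC functions, which relate the duration of a path to the SoC at its end. In a routing problem, however, the SoC at a customer is unknown when the paths are enumerated. Froger et al. (2019, Proposition 4.1) resolved this difficulty with a rule that stores one function per path and tests dominance at any initial SoC. Later work includes the path-based models of Wang et al. (2024) and Monteiro and Martinelli (2025), and the label dominance rules of Liang et al. (2021) for partial routes that start at the depot. The only proof of the rule that we know is the original one. It treats four cases, each split into five branches, over more than ten pages.

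The main contribution of this paper is a short proof of that rule. Consider the time each path needs to deliver a required final SoC. Below a certain threshold, one of these two times is constant, so their difference is monotone. Above the threshold, both are translates of the stored functions. The four quantities in the rule therefore give the maximum and the minimum of the difference, and all cases follow together, as does a converse.

The rule and the translation formula behind it are due to Froger et al. (2019). We prove both from the definitions. The formula rests on the fact that charging speed depends only on the current SoC, which Baum et al. (2019) call the shifting property. We also treat the other proposition of Froger et al. (2019), which compares two linear relaxations. There we keep their substitution and only shorten its verification. Comparisons of this type are classical for the traveling salesman problem (Padberg and Sung, 1991).

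Section 2 gives the notation. Section 3 states the dominance rule and matches it with the original statement. Section 4 compares the relaxations, and Section 5 concludes. Proofs are in Appendix A, and an example is in Appendix B.

# 2 The routing problem and the charging process

We write $0$ for the depot, $I$ for the set of customers, and $F$ for the set of CSs. The battery capacity is $Q$, routes last at most $T_{max}$, and serving customer $i$ takes time $g_i\geq 0$. Driving from $i$ to $j$ takes time $t_{ij}\geq 0$ and uses energy $e_{ij}\geq 0$. Both quantities satisfy the triangular inequality, and $t_{ii}=e_{ii}=0$.

At CS $i$, raising the SoC from $u$ to $v\geq u$ takes time $\Phi_i^{-1}(v)-\Phi_i^{-1}(u)$. The charging function $\Phi_i$ is continuous and increases strictly from $\Phi_i(0)=0$ to $Q$. In the E-VRP-NL it is also concave and piecewise linear, but we use neither property.

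# 3 Dominated recharging paths

## 3.1 Recharging paths and dominance

A *CS path* $p$ goes from $o\in I\cup\{0\}$ to $d\in I\cup\{0\}$ through the CSs $\mu_p(0),\dots,\mu_p(n_p-1)$. Its driving time is $t^p$ and its energy consumption is $e^p$. We call it *direct* if $n_p=0$. A *recharging path* (RP) $R=(p,\phi)$ also prescribes the departure SoC $\phi_l$ at each CS $\mu_p(l)$ other than the last.

A *trip* on $R$ from $q$ leaves $o$ with SoC $q$, follows $p$, charges a nonnegative amount at each CS, meets the targets $\phi_l$, and keeps the SoC in $[0,Q]$. We say that $q$ is *admissible* for $R$ if such a trip exists, and we consider only RPs with some admissible $q$. For admissible $q$ and $s\in[0,Q]$, the inverse SoC function is

$$\mathrm{InvSoC}^q_R(s)=\min\{\text{duration of a trip on $R$ from $q$ with final SoC at least } s\}.$$

Throughout, $\min\varnothing=+\infty$ and $\max\varnothing=-\infty$.

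Let $\overline\Theta^q_R$ be the largest attainable final SoC. It equals $q-e^p$ if $p$ is direct, and $Q-e_{\mu_p(n_p-1),d}$ otherwise. The function $\mathrm{InvSoC}^q_R$ is nondecreasing. It is finite and continuous on $[0,\overline\Theta^q_R]$, and infinite beyond.

**Definition 3.1.** *Let $R_1$ and $R_2$ be RPs with common endpoints, and let $q$ be admissible for both. We write $R_1\succ_q R_2$, and say that $R_1$ dominates $R_2$ at $q$, if $\mathrm{InvSoC}^q_{R_1}\leq \mathrm{InvSoC}^q_{R_2}$ on $[0,Q]$, with strict inequality somewhere.*

This is Definition 4.2 of Froger et al. (2019). It is equivalent to their definition by SoC functions, because the best final SoC attainable within time $t$ is at least $s$ exactly when $\mathrm{InvSoC}^q_R(s)\leq t$.

## 3.2 The dominance rule

Each RP has a *reference function* $f_R$, which does not depend on $q$, and a time saving $\Delta_p(q)$. If $n_p\geq 1$, let $q^0=e_{o,\mu_p(0)}$ be the initial SoC that just suffices to reach the first CS, and set

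$$f_R=\mathrm{InvSoC}^{q^0}_R,\qquad \Delta_p(q)=\Phi^{-1}_{\mu_p(0)}(q-q^0).$$

If $p$ is direct, set $f_R\equiv t^p$ and $\Delta_p(q)=0$. The next statement is the form of Lemma 4.1 of Froger et al. (2019) that we need.

**Lemma 3.1.** *Let $q$ be admissible for $R=(p,\phi)$. Then*

$$\mathrm{InvSoC}^q_R(s)=f_R(\max\{s,\,q-e^p\})-\Delta_p(q) \tag{1}$$

*for all $s\in[0,Q]$ if $n_p\geq1$, and for all $s\in[0,q-e^p]$ if $n_p=0$.*

*Proof.* See Appendix A. $\square$

Now take two RPs $R_k=(p_k,\phi_k)$, $k=1,2$, and an initial SoC $q$ admissible for both. Write $f_k=f_{R_k}$ and $\overline\Theta_k=\overline\Theta^q_{R_k}$, and put

$$a_k=\max\{0,q-e^{p_k}\},\qquad a=\max\{a_1,a_2\},\qquad b=\min\{\overline\Theta_1,\overline\Theta_2\}.$$

Let $\Omega=[a,b]$, which may be empty. The rule compares $\Delta=\Delta_{p_1}(q)-\Delta_{p_2}(q)$ with four quantities:

$$
\begin{aligned}
\overline T&=\max_{\Omega}\,(f_1-f_2), &\qquad \overline U&=f_1(a)-f_2(a_2),\\
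\underline T&=\min_{\Omega}\,(f_1-f_2), &\qquad \underline U&=f_1(a_1)-f_2(a).
\end{aligned} \tag{2}
$$

These may be infinite. The form $\infty-\infty$ does not occur, since (1) shows that $f_k$ is finite on $\Omega$ and, taking $s=0$, at $a_k$.

**Proposition 3.1** (dominance rule of Froger et al., 2019). *Let $R_1$ and $R_2$ be RPs with common endpoints, and let $q$ be admissible for both.*

- ***Case 1:*** *$\overline\Theta_1\geq\overline\Theta_2$. If $\max\{\overline T,\overline U\}\leq\Delta$ and $\min\{\underline T,\underline U\}<\Delta$, then $R_1\succ_q R_2$.*
- ***Case 2:*** *$\overline\Theta_2\geq\overline\Theta_1$. If $\min\{\underline T,\underline U\}\geq\Delta$ and $\max\{\overline T,\overline U\}>\Delta$, then $R_2\succ_q R_1$.*

*If $q\leq\min\{e^{p_1},e^{p_2}\}$, both statements hold with $\overline U$ and $\underline U$ omitted.*

*Proof.* See Appendix A. $\square$

The proof computes the extreme time differences exactly, so it also characterizes dominance.

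**Corollary 3.1.** *Let $R_1$ and $R_2$ be RPs with common endpoints, and let $q$ be admissible for both. Then $R_1\succ_q R_2$ if and only if the following three conditions hold: 1) $\overline\Theta_1\geq\overline\Theta_2$; 2) $\max\{\overline T,\overline U\}\leq\Delta$; 3) $\min\{\underline T,\underline U\}<\Delta$ or $\overline\Theta_1>\overline\Theta_2$.*

*Proof.* See Appendix A. $\square$

## 3.3 Correspondence with the original statement

We check here that Proposition 3.1 covers Proposition 4.1 of Froger et al. (2019). The proofs do not depend on this subsection.

*Range of $q$.* The original test is made on an interval $[\underline Q,\overline Q]$ contained in a range $[q^{MIN},q^{MAX}]$ of each RP. There, $q^{MIN}$ is at least the energy used on the first arc, and $q^{MAX}\leq Q$. If $n_p\geq2$, the definition of $q^{MAX}$ and the triangular inequality also give

$$q^{MAX}\leq\phi_0-e_{\mu_p(0),\mu_p(1)}+e_{o,\mu_p(1)}\leq\phi_0+q^0.$$

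Thus the EV can travel the first arc and does not arrive above its first target. Every $q$ in the original range is therefore admissible. The original ordering of the two RPs by $q^{MIN}$ is not needed.

*Paths that visit a CS.* The original reference functions are $\mathrm{InvSoC}^{q_k}_{R_k}$, with $q_k=q^{MIN}$. When $o$ is a customer, $q_k=q^0$, so these are our $f_k$. If both paths visit a CS, the two cases, the interval $\Omega$ and the quantities (2) then coincide with the original ones.

*Direct paths.* Suppose that $p_1$ is direct; the other case is symmetric. The original rule tests only whether $R_1$ dominates $R_2$, and does so for $q\geq q_1=\underline Q\geq\overline\Theta_2+e^{p_1}$. Hence $\overline\Theta^q_{R_1}\geq\overline\Theta^{q_1}_{R_1}\geq\overline\Theta_2$. Our Case 1 applies, and both versions of $\Omega$ end at $\overline\Theta_2$. The displayed definitions of the original are incomplete in this case, but the expressions used in its proof are exactly (2) with $f_1\equiv t^{p_1}$. This convention makes its auxiliary parameter $\alpha$ unnecessary.

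*Paths that leave the depot.* For $o=0$ and $n_{p_k}\geq1$, the printed statement sets $q_k=Q$, whereas its proof takes $q_k=q^0$. We follow the proof, and Proposition 3.1 then holds at the depot as well. With $q_k=Q$ the time saving is counted twice, and the statement is false (see Appendix B).

# 4 Node-based and arc-based tracking

The two models with CS copies are defined on a digraph $(V,A)$, where $V=\{0\}\cup I\cup F'$ and $F'$ is the set of copies. Their linear relaxations share arc variables $x_{ij}\geq0$. Inflow equals outflow at every node, and this flow is $1$ at a customer and at most $1$ at a copy. The models also share the arrival SoC $\underline q_j$, the departure SoC $\overline q_j$ and the charging time $\delta_j$ at each copy $j$, along with all constraints that involve no tracking variable.

Set $g_j=0$ for $j\notin I$, $\delta_j=0$ for $j\in I$, and $m_i=\min_{l\in F\cup\{0\}}e_{il}$. The node-based model tracks the departure SoC $y_i$ and the departure time $\tau_i$, with $y_0=Q$, $\tau_0=0$, and $y_j=\overline q_j$ for $j\in F'$. Let $r_j$ stand for $y_j$ if $j\in I$, and for $\underline q_j$ if $j\in F'$. The tracking constraints are

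$$|y_i-r_j-e_{ij}x_{ij}|\leq Q(1-x_{ij}) \qquad (i,j)\in A,\ j\neq0 \tag{3}$$

$$\tau_i+(t_{ij}+g_j)x_{ij}+\delta_j-M_j(1-x_{ij})\leq\tau_j \qquad (i,j)\in A,\ j\neq0 \tag{4}$$

$$y_i\geq e_{i0}x_{i0},\qquad y_i\geq m_i,\qquad 0\leq\tau_i\leq T_{max}-t_{i0} \qquad i\neq0, \tag{5}$$

where the constants $M_j$ are at least $T_{max}$, and variables on absent arcs are zero.

The arc-based model uses variables $y_{ij}$ and $\tau_{ij}$ instead. Define

$$y_0=Q,\qquad \tau_0=0,\qquad y_i=\sum_l y_{il},\qquad \tau_i=\sum_l\tau_{il}\qquad i\neq0. \tag{6}$$

In this notation, its constraints imply $y_j=\overline q_j$ for $j\in F'$ and

$$y_{0j}=Qx_{0j},\qquad (e_{ij}+m_j)x_{ij}\leq y_{ij}\leq Qx_{ij}\qquad i\neq0 \tag{7}$$

$$0\leq\tau_{ij}\leq(T_{max}-t_{ij}-t_{j0})x_{ij}\qquad (i,j)\in A \tag{8}$$

$$r_j=\sum_i(y_{ij}-e_{ij}x_{ij}),\qquad \tau_j=\delta_j+\sum_i\big(\tau_{ij}+(t_{ij}+g_j)x_{ij}\big)\qquad j\neq0. \tag{9}$$

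We adopt four conventions, on which the original proof also relies:

1. The arc-based model includes the valid inequalities that give the lower bound in (7).
2. The bound (8) also applies to arcs entering the depot.
3. Unusable arcs and nodes have been removed, so that $e_{ij}\leq Q$ on $A$ and $t_{i0}\leq T_{max}$ on $V$.
4. The optional inequalities that order the start times $\tau_j-\delta_j$ of the copies of a CS have the same direction in both models, or are omitted. As printed, they have opposite directions.

**Proposition 4.1** (Froger et al., 2019, Proposition 3.1). *Under these conventions, (6) maps the linear relaxation of the arc-based model into that of the node-based model. It preserves the objective $\sum t_{ij}x_{ij}+\sum\delta_j$.*

*Proof.* See Appendix A. $\square$

# 5 Conclusions

We have shown that the dominance rule of Froger et al. (2019) computes the largest and the smallest difference between the durations of two recharging paths. This gives one short proof for all of its cases, and an exact test for dominance at every initial SoC admissible for both paths. The rule remains valid at the depot, provided that the reference functions correspond to an empty battery at the first CS.

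# References

Andelmin, J. (2014). Optimal routing of electric vehicles. Master's thesis, Aalto University.

Andelmin, J. and Bartolini, E. (2017). An exact algorithm for the green vehicle routing problem. *Transportation Science*, 51(4):1288–1303.

Baum, M., Dibbelt, J., Gemsa, A., Wagner, D., and Zündorf, T. (2019). Shortest feasible paths with charging stops for battery electric vehicles. arXiv:1910.09812.

Froger, A., Mendoza, J. E., Jabali, O., and Laporte, G. (2019). Improved formulations and algorithmic components for the electric vehicle routing problem with nonlinear charging functions. *Computers & Operations Research*, 104:256–294. Statement numbers and remarks on the printed text refer to the authors' manuscript.

Liang, Y., Dabia, S., and Luo, Z. (2021). The electric vehicle routing problem with nonlinear charging functions. arXiv:2108.01273.

Monteiro, L. E. C. and Martinelli, R. (2025). The electric location-routing problem: Improved formulations and effects of nonlinear charging. arXiv:2502.18234.

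Montoya, A., Guéret, C., Mendoza, J. E., and Villegas, J. G. (2017). The electric vehicle routing problem with nonlinear charging function. *Transportation Research Part B*, 103:87–110.

Padberg, M. and Sung, T.-Y. (1991). An analytical comparison of different formulations of the travelling salesman problem. *Mathematical Programming*, 52:315–357.

Wang, W., Adulyasak, Y., Cordeau, J.-F., and He, G. (2024). The heterogeneous-fleet electric vehicle routing problem with nonlinear charging functions. Les Cahiers du GERAD G-2024-01.

Zündorf, T. (2014). Electric vehicle routing with realistic recharging models. Master's thesis, Karlsruhe Institute of Technology.

# A Proofs

⋆ *Proof of Lemma 3.1.* If $n_p=0$, both sides equal $t^p$. Let $n_p\geq1$. An EV that starts with $q^0$ reaches the first CS empty. After charging for time $\Delta_p(q)$ it holds $q-q^0$, which is the arrival SoC of an EV that starts with $q$. Trips from $q$ thus correspond to trips from $q^0$ that leave the first CS with at least $q-q^0$. Corresponding trips have the same final SoC, and the one from $q$ is shorter by $\Delta_p(q)$. In particular, $q^0$ is admissible.

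The rest of the path consumes $e^p-q^0$, so leaving the first CS with at least $q-q^0$ implies ending with at least $q-e^p$. The converse holds if $n_p=1$, because nothing is charged later. It also holds if $n_p\geq2$, because admissibility of $q$ gives $\phi_0\geq q-q^0$. Hence trips from $q$ that end with at least $s$ correspond to trips from $q^0$ that end with at least $\max\{s,q-e^p\}$. Minimizing the duration gives (1). $\square$

⋆ *Proof of Proposition 3.1.* Put $D_k=\mathrm{InvSoC}^q_{R_k}$, $h_k(s)=f_k(\max\{s,a_k\})$, and $J=[0,a]\cup\Omega$. Lemma 3.1 gives $D_k=h_k-\Delta_{p_k}(q)$ on $J$. This includes a direct path $p_k$, for which the triangular inequality gives $a=a_k=\overline\Theta_k\geq b$, and hence $J=[0,q-e^{p_k}]$.

On $\Omega$ we have $h_k=f_k$, so $h_1-h_2$ has maximum $\overline T$ and minimum $\underline T$.

On $[0,a]$, each $h_k$ is nondecreasing, from $f_k(a_k)$ to $f_k(a)$. One of them is a finite constant, since $a_k=a$ for some $k$. So $h_1-h_2$ has maximum $f_1(a)-f_2(a_2)=\overline U$ and minimum $f_1(a_1)-f_2(a)=\underline U$. Therefore

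$$\max_J\,(D_1-D_2)=\max\{\overline T,\overline U\}-\Delta,\qquad \min_J\,(D_1-D_2)=\min\{\underline T,\underline U\}-\Delta. \tag{10}$$

In Case 1, the hypotheses thus say that $D_1\leq D_2$ on $J$, with strict inequality somewhere. Outside $J$ we have $s>b=\overline\Theta_2$, so $D_2(s)=\infty$. Hence $R_1\succ_qR_2$. Case 2 follows from (10) in the same way, with $D_1=\infty$ outside $J$.

Finally, if $q\leq\min\{e^{p_1},e^{p_2}\}$, then $a=0$ and $J=\Omega$, so (10) holds without $\overline U$ and $\underline U$. $\square$

⋆ *Proof of Corollary 3.1.* Condition 1 is necessary because $D_2(\overline\Theta_2)$ is finite. Given condition 1, we have $D_2=\infty$ outside $J$, so by (10) condition 2 is equivalent to $D_1\leq D_2$ on $[0,Q]$. If $\overline\Theta_1>\overline\Theta_2$, the inequality is strict at $\overline\Theta_1$. Otherwise both functions are infinite outside $J$, and by (10) the inequality is strict somewhere exactly when $\min\{\underline T,\underline U\}<\Delta$. $\square$

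⋆ *Proof of Proposition 4.1.* We use one bound repeatedly. Consider the arcs leaving, or the arcs entering, a node other than the depot. If each carries a number between $0$ and $M$ times its $x$-value, where $M\geq0$, then the sum over all of them except one arc $(i,j)$ lies in $[0,M(1-x_{ij})]$.

Let $(i,j)\in A$ with $j\neq0$. By (9),

$$y_i-r_j-e_{ij}x_{ij}=(y_i-y_{ij})-\sum_{l\neq i}(y_{lj}-e_{lj}x_{lj}).$$

By (7) and the bound above, both terms on the right lie in $[0,Q(1-x_{ij})]$. For $i=0$, the first term equals $Q(1-x_{0j})$. This proves (3).

Likewise, (8) gives $\tau_i-\tau_{ij}\leq T_{max}(1-x_{ij})$, trivially so for $i=0$. By (9), $\tau_{ij}+(t_{ij}+g_j)x_{ij}+\delta_j\leq\tau_j$. Adding these two inequalities gives (4).

Let $i\neq0$. By (7), $y_i\geq y_{i0}\geq e_{i0}x_{i0}$. By the triangular inequality, (7) and (8) give $y_{ij}\geq m_ix_{ij}$ and $0\leq\tau_{ij}\leq(T_{max}-t_{i0})x_{ij}$ for every arc leaving $i$. Summing over $j$, and noting that $m_i=0$ at a copy, gives the rest of (5). All other constraints and the objective are the same in both models under (6). $\square$

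# B Example showing that the reference level matters at the depot

Place the depot at position $0$ on a line, two CSs at position $2$, and a customer at position $7$. Driving time and energy consumption both equal distance, and $Q=q=10$. The charging functions are given by $\Phi_1^{-1}(u)=2u$ and $\Phi_2^{-1}(u)=u$. Let $R_k$ go from the depot to the customer through CS $k$. Then $a_1=a_2=3$, $\overline\Theta_1=\overline\Theta_2=5$, and $\Delta=16-8=8$. For $s\in[0,5]$,

$$\mathrm{InvSoC}^{10}_{R_1}(s)=7+2\max\{0,s-3\},\qquad \mathrm{InvSoC}^{10}_{R_2}(s)=7+\max\{0,s-3\},$$

so $R_2\succ_{10}R_1$.

The choice $q_k=Q$ uses these two functions as $f_1$ and $f_2$. It gives $\overline T=2$ and $\underline T=\overline U=\underline U=0$, and Case 1 would wrongly conclude that $R_1\succ_{10}R_2$.

With the reference level $q^0=2$, we have $f_1(s)=17+2s$ and $f_2(s)=12+s$ on $[0,5]$. Then $\overline T=10$ and $\underline T=\overline U=\underline U=8$, and Case 2 correctly gives $R_2\succ_{10}R_1$. The example concerns the printed statement only, and says nothing about the implementation of Froger et al. (2019).
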